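# A Short Proof of the Fast Rate for Learning from Deterministic Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Jourdan, Yüce and Flammarion (2025) places every parameter consistent with $n$ deterministic preferences within $\widetilde{\mathcal O}(1/n)$ of the true one. We give a one-page proof whose only imported result is Helly's theorem. It keeps their assumptions and constants, and replaces the covering number of the parameter set by a quantity depending only on the dimension $k$ and the confidence level. This removes the factor $\log n$ from the rate. For $k=1$, we obtain their statement exactly. For $k>1$, the printed statement can fail when the covering number is small, as a Gaussian example shows. We prove it whenever the covering number exceeds an explicit threshold, and at every covering radius once $n$ is large.

## 1. Introduction

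A noiseless comparison between two samples rules out every parameter that would have ranked them the other way. Jourdan, Yüce and Flammarion (2025), hereafter JYF, observed that such constraints accelerate parametric estimation from $1/\sqrt n$ to $1/n$. Their main result (Theorem 4.8) bounds the distance from the true parameter $\theta^\star$ to all parameters that agree with the observed preferences.

After linearization, the problem is to bound the radius of an intersection of independent half-spaces containing $\theta^\star$. A fixed point far from $\theta^\star$ is unlikely to lie in all of them. The difficulty is to exclude all such points at once.

In dimension one, two test points suffice: an interval that contains $\theta^\star$ and reaches distance $R$ contains $\theta^\star-R$ or $\theta^\star+R$. In the plane, a long thin polygon can pass between the points of any fixed grid. The covering argument of JYF overlooks this possibility.

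We let part of the data choose the test point. Given a ball away from $\theta^\star$, keep each constraint with probability $t$, and take the point of least norm in the ball that satisfies the kept constraints. The discarded constraints are independent of this point, so they very likely reject it. However, if the ball contains a feasible point, then at most $k$ constraints determine the feasible point of least norm, and we select that point with probability at least $t^k$. Hence the ball is unlikely to contain a feasible point.

### 1.1. Contributions

- First, we prove the fast rate by the argument above (Theorem 3.4). It needs no symmetrization, growth function, recursion on $n$ or general position.
- Second, the same proof removes the logarithm in $n$ and all dependence on the size of the parameter set. For Gaussian distributions in $\mathbb R^d$, the error is $\mathcal O(\sqrt d\,(d+\log(1/\delta))/n)$.
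- Third, we show that the multivariate statement of JYF is false as printed, so no proof can cover all of its cases (Section 4). A lower threshold on the covering number repairs it, with no change to the constants (Corollary 3.5).

### 1.2. Related Work

**Learning from deterministic feedback.** The model, the linearization and the Taylor expansion of the quantile function are due to JYF. For pointwise quality labels, Jourdan and Flammarion (2026) derive fast rates from realizable VC bounds. That route also applies to the half-spaces studied here. It rests on symmetrization and a growth-function estimate, leaves a term $k\log(n/k)$, and does not give the constants of JYF.

**Random polytopes.** The closest geometric result is due to Hayakawa, Lyons and Oberhauser (2021). They show that the convex hull of a sample from a symmetric distribution contains a scaled depth region, with no logarithmic loss. This is a polar form of our problem. Their proof establishes a recursion on the sample size in general position, and then extends it by smoothing. Pafis and Tziotziou (2025) treat general distributions through the $\varepsilon$-net theorem. Powell and Whitehouse (2014) use coverage processes on the sphere to obtain a rate $d^{3/2}/n$ for intersections of uniformly oriented slabs.

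**Random sampling and compression.** The ingredients of Lemma 3.3 are classical, and we do not claim its estimate as new. Using Helly's theorem to determine an extremal point by $k$ constraints is standard for the fractional Helly theorem (Matoušek, 2002, Section 8.1) and in scenario optimization (Calafiore and Campi, 2005). Retaining those constraints in a random subsample is the method of Clarkson and Shor (1989). The closest argument is the stable compression bound of Bousquet, Hanneke, Moran and Zhivotovskiy (2020, Theorem 15), which uses a family of blocks of indices where we toss coins. Longer arguments give sharp binomial tails (Campi and Garatti, 2008; Calafiore, 2026).

## 2. Problem Statement

**Parameter estimation.** Let $(p_\theta)_{\theta\in\Theta}$ be a class of distributions with $\Theta\subseteq\mathbb R^k$, and let $\|\cdot\|$ be any norm on $\mathbb R^k$. We write $\|\cdot\|_2$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. When $\Theta$ is bounded, $N(\gamma)$ is its $\gamma$-covering number for $\|\cdot\|$.

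**Preference feedback.** Let $\ell_\theta(x,y)$ be a real-valued preference function. We observe independent pairs $(X_i,Y_i)\sim p_{\theta^\star}^{\otimes2}$ and labels $Z_i=\operatorname{sign}\ell_{\theta^\star}(X_i,Y_i)$. The feasible set and its worst error are
$$
\mathcal C_n=\{\theta\in\Theta \mid \forall i\in[n],\ Z_i\ell_\theta(X_i,Y_i)\ge0\},\qquad \mathcal E_n=\sup_{\theta\in\mathcal C_n}\|\theta-\theta^\star\|.
$$

**Assumptions.** For a pair $(x,y)$, write $\ell=\ell_{\theta^\star}(x,y)$ and $g=\nabla_\theta\ell_\theta(x,y)|_{\theta=\theta^\star}$. For $\|u\|=1$, let $V_u=-\ell/\langle u,g\rangle$, with $V_u=+\infty$ if the denominator vanishes. Let $F_u(\epsilon)=\mathbb P(0<V_u\le\epsilon)$ under $p_{\theta^\star}^{\otimes2}$.

**Assumption 2.1** (JYF, Assumption 4.4). For all $\theta\in\Theta$ and all $(x,y)$, if $\ell^2+\ell\langle\theta-\theta^\star,g\rangle<0$, then $\ell\,\ell_\theta(x,y)<0$.

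**Assumption 2.2** (JYF, Assumption 4.7). For every unit vector $u$, we have $F_u'(0)\in(0,\infty)$, and there are $x_u\in(0,1)$ and $M_u\ge0$ such that $|(F_u^{-1})''|\le M_u$ on $[0,x_u]$.

JYF also assume that $\mathbb P(\ell\,\ell_\theta<0)>0$ for $\theta\ne\theta^\star$, and that $\mathbb P(\ell\langle u,g\rangle<0)>0$ for all $u$. Both conditions follow from the two above, since $F_u(\epsilon)>0$ for all $\epsilon>0$. Their constants, understood to be finite, are
$$
A=\sup_{\|u\|=1}\frac1{F_u'(0)},\qquad B=\sup_{\|u\|=1}\frac1{x_u},\qquad C=\sup_{\|u\|=1}\frac{M_u}2.
$$

**The published statement.** Let $\delta\in(0,1)$. Theorem 4.8 of JYF asserts that the following bounds hold with probability at least $1-\delta$. For $k=1$ and $n\ge B\log(2/\delta)$,
$$
\mathcal E_n\le\frac An\log\frac2\delta+\frac C{n^2}\log^2\frac2\delta. \tag{1}
$$
For $k>1$, $\gamma>0$ and $n\ge B\log(N(\gamma)/\delta)$,
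$$
\mathcal E_n\le\gamma+\frac An\log\frac{N(\gamma)}\delta+\frac C{n^2}\log^2\frac{N(\gamma)}\delta. \tag{2}
$$

## 3. Fast Estimation Rate

We begin with the two running examples of JYF, for which $\ell_\theta(x,y)=\log p_\theta(x)-\log p_\theta(y)$. The first is the Gaussian class on $\mathbb R^d$ with known covariance $\Sigma$ and natural parameter $\theta$. Here $k=d$, and the norm is $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$. The second is the Laplace class with known scale $b$ and mean $\theta$, with the absolute value as norm.

**Theorem 3.1.** *Let $\delta\in(0,1)$. Set $L=\log(2/\delta)$ if $k=1$, and $L=10k+2\log(1/\delta)$ otherwise. For all $n\ge8L$, with probability at least $1-\delta$,*
$$
\mathcal E_n\le\frac{4\sqrt d\,L}n\quad\text{(Gaussian)},\qquad \mathcal E_n\le\frac{4bL}n\quad\text{(Laplace)}.
$$

This gives Theorem 4.3 of JYF with explicit constants and without its factor $\log n$. It follows from the general bound below.

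### 3.1. General Upper Bound

**Excluding one point.** Let $(\ell_i,g_i)$ be the value of $(\ell,g)$ at $(X_i,Y_i)$, and define
$$
H_i=\{v\in\mathbb R^k\mid \ell_i^2+\ell_i\langle v,g_i\rangle\ge0\},\qquad K_n=\bigcap_{i\in[n]}H_i .
$$
The sets $H_i$ are i.i.d., and each is a closed half-space or all of $\mathbb R^k$. The set $K_n$ is convex and contains $0$, whatever the shape of $\Theta$.

Let $\psi(p)=Ap+Cp^2$. Under Assumption 2.2, Taylor's formula gives $F_u^{-1}(p)\le p/F_u'(0)+M_up^2/2\le\psi(p)$ for $p\le1/B$. Therefore,
$$
F_u(\psi(p))\ge p\qquad\text{for all }\|u\|=1\text{ and }p\in(0,1/B]. \tag{3}
$$
This is our only use of Assumption 2.2. The results below hold for any $A>0$, $B\ge1$ and $C\ge0$ satisfying (3).

**Lemma 3.2.** *Under Assumptions 2.1 and 2.2, we have $\mathcal C_n-\theta^\star\subseteq K_n$. Moreover, if $p\in(0,1/B]$ and $\|v\|\ge\psi(p)$, then $\mathbb P(v\notin H_1)\ge p$.*

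**Excluding a convex set.** Such a point $v$ belongs to $K_n$ with probability at most $e^{-np}$. A convex set of such points is almost as easy to exclude.

**Lemma 3.3.** *Let $S\subseteq\mathbb R^k$ be compact and convex, and let $p\in[0,1]$. Suppose that $\mathbb P(v\notin H_1)\ge p$ for all $v\in S$. Then, for all $t\in(0,1)$,*
$$
\mathbb P(S\cap K_n\ne\emptyset)\le t^{-k}e^{-(1-t)np}.
$$

**Excluding a sphere.** By convexity, $K_n$ cannot leave a ball around $0$ without meeting its boundary. Covering this boundary by small balls gives the main theorem.

**Theorem 3.4.** *Suppose Assumptions 2.1 and 2.2 hold. Let $\delta\in(0,1)$ and*
$$
N_0=2\quad\text{if }k=1,\qquad N_0=\max\Big\{100,\ \frac{10}k\log\frac1\delta\Big\}^{2k}\quad\text{if }k>1 .
$$
*For every real $N\ge N_0$ and all $n\ge B\log(N/\delta)$, with probability at least $1-\delta$,*
$$
\mathcal E_n\le\frac An\log\frac N\delta+\frac C{n^2}\log^2\frac N\delta .
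$$

The choice $N=e^{10k}/\delta$ is always allowed, since $2\log100\le10$ and $2\log(10a)\le10+a$ for all $a>0$. Thus, for $n\ge BL$, with probability at least $1-\delta$,
$$
\mathcal E_n\le\frac{AL}n+\frac{CL^2}{n^2},\qquad\text{where }L=10k+2\log(1/\delta). \tag{4}
$$
This bound has no logarithm in $n$ and allows $\Theta$ to be unbounded.

**Recovering the published bounds.** For $k=1$, taking $N=2$ gives exactly (1). For $k>1$, we obtain the following.

**Corollary 3.5.** *Suppose Assumptions 2.1 and 2.2 hold, $k>1$ and $\Theta$ is bounded. The published statement (2) is true in each of these cases:*

1. *$N(\gamma)\ge N_0$. The additive term $\gamma$ can then be dropped.*
2. *$\gamma>0$ is arbitrary and $n\ge n_0$, where $n_0$ depends on the model and on $\delta$, but not on $\gamma$.*

For example, if $\Theta$ contains a ball of radius $\rho$, then $N(\gamma)\ge(\rho/\gamma)^k$ by comparing volumes. The first case then includes all $\gamma\le10^{-4}\rho$ and $\delta\ge e^{-10k}$.

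## 4. Limits of the Published Statement

**The covering step.** The proof of (2) in Appendix D.3 of JYF bounds the error by $\gamma$ plus the largest error of a net point that satisfies the linearized constraints. However, the net point nearest to a feasible parameter need not satisfy them. The conclusion itself fails for Gaussian distributions.

**Proposition 4.1.** *Consider the Gaussian class with $k=20$, $\Sigma=I_k$ and $\theta^\star=0$, which satisfies the assumptions with $B=4$. Let $n=19$ and $\delta=1/2$. There are a ball $\Theta$ centered at $0$ and $\gamma>0$ such that $n\ge B\log(N(\gamma)/\delta)$, yet (2) fails almost surely.*

**Dependence on the confidence level.** The failure occurs in every dimension $k\ge2$, and no threshold on $N(\gamma)$ that is independent of $\delta$ prevents it.

**Proposition 4.2.** *Let $k\ge2$ and $N\ge2k$ be integers, $\delta\in(0,1)$ and $L=\log(N/\delta)$. Suppose that $N<\sum_{j=0}^{k-1}L^j/j!$. Then there are a model satisfying the assumptions, a radius $\gamma$ with $N(\gamma)=N$, and $n\ge BL$, such that (2) fails with probability greater than $\delta$.*

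In this range, a statement valid for all models therefore requires $N\ge(L/k)^{k-1}$. The proof of Theorem 3.4 uses only $L>k$ and $N\ge(5L/k)^{2k}$, a condition of the same form.

## 5. Perspectives

The fast rate follows from two properties of the linearized constraints: each distant point is rejected with some probability, and at most $k$ constraints determine the feasible point of least norm in a convex set.

The exact threshold for (2), between the two conditions of Section 4, is not determined here. We also do not address the factor $\sqrt d$ that separates Theorem 3.1 from the Gaussian minimax lower bound of JYF.

## A. Outline

- Appendices B.1 to B.3 contain the proof of the main theorem, and Appendix B.4 derives Corollary 3.5.
- Appendix C gives the counterexamples.
- Appendices D and E treat Gaussian and Laplace distributions, and prove Theorem 3.1.

## B. Proofs of Section 3

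We use **Helly's theorem** (Helly, 1923): if finitely many convex subsets of $\mathbb R^k$ have empty intersection, then some $k+1$ or fewer of them have empty intersection.

### B.1. Proof of Lemma 3.2

If $\theta\in\mathcal C_n$, then $\ell_i\,\ell_\theta(X_i,Y_i)\ge0$ for all $i$. Assumption 2.1 gives $\theta-\theta^\star\in H_i$.

For the second claim, write $v=su$ with $\|u\|=1$ and $s\ge\psi(p)$. If $0<V_u<s$, then $\ell^2+\ell\langle v,g\rangle=\ell^2(1-s/V_u)<0$. For $0<p'<p$ we have $\psi(p')<s$, so (3) yields $\mathbb P(v\notin H_1)\ge F_u(\psi(p'))\ge p'$. Let $p'$ increase to $p$. ∎

### B.2. Proof of Lemma 3.3

For $J\subseteq[n]$, let $v_J$ be the unique point of least Euclidean norm in the compact convex set $S\cap\bigcap_{j\in J}H_j$, when this set is nonempty. Call $J$ *good* if $v_J$ exists and lies in $K_n$. Draw $J$ independently of the data, including each index independently with probability $t$. We bound the probability that $J$ is good from both sides.

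*Upper bound.* Condition on $J$ and $(H_j)_{j\in J}$. If $v_J$ exists, it is now a fixed point of $S$. Each of the other $n-|J|$ sets excludes it independently with probability at least $p$. Hence,
$$
\mathbb P(J\text{ is good})\le\mathbb E\big[(1-p)^{n-|J|}\big]=\big(1-(1-t)p\big)^n\le e^{-(1-t)np}.
$$

*Lower bound.* Fix data for which $S\cap K_n\ne\emptyset$, and let $v=v_{[n]}$. The convex sets
$$
S'=\{w\in S\mid\|w\|_2<\|v\|_2\},\quad H_1,\ \dots,\ H_n
$$
have empty intersection. By Helly's theorem, so does a subfamily of at most $k+1$ of them. This subfamily includes $S'$, because every $H_i$ contains $v$. Let $I$ index its other members, so that $|I|\le k$.

If $J\supseteq I$, then $S\cap\bigcap_{j\in J}H_j$ contains $v$ and no point of $S'$. Thus $v_J=v$, and $J$ is good. Since $J\supseteq I$ has probability at least $t^k$,
$$
\mathbb P(J\text{ is good})\ge t^k\,\mathbb P(S\cap K_n\ne\emptyset).
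$$
Comparing the two bounds proves the lemma. ∎

*Measurability.* For compact $T\subseteq S$, let $m(T)$ be the least Euclidean norm on $T\cap\bigcap_{j\in J}H_j$, or $+\infty$ if this set is empty. It is lower semicontinuous in $(\ell_j,g_j)_{j\in J}$, so the event $\{v_J\in T\}=\{m(T)=m(S)<\infty\}$ is measurable.

### B.3. Proof of Theorem 3.4

Let $L=\log(N/\delta)$ and $R=\psi(L/n)$, and note that $L/n\le1/B$. If $\mathcal E_n>R$, then $K_n$ contains a point of norm greater than $R$ by Lemma 3.2. Since $K_n$ is convex and contains $0$, it meets the sphere $\{\|v\|=R\}$. We show that this has probability at most $\delta$.

**Case $k=1$.** The sphere has two points. By Lemma 3.2, each lies in $K_n$ with probability at most $(1-L/n)^n\le e^{-L}\le\delta/2$.

**Case $k>1$.** Let $t=k/L$, which lies in $(0,1)$ because $N\ge100^{2k}$. Take a maximal set of points on the sphere at mutual distances greater than $tR$. The balls of radius $tR/2$ around them are disjoint and lie in a ball of radius $(1+t/2)R$. Comparing volumes, there are at most $(1+2/t)^k\le(3/t)^k$ points. By maximality, the closed balls of radius $tR$ around them cover the sphere.

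Every point of these balls has norm at least $(1-t)R\ge\psi((1-t)L/n)$. By Lemma 3.2, we may apply Lemma 3.3 to each ball with $p=(1-t)L/n$. As $(1-t)^2L\ge L-2k$, the probability that $K_n$ meets the sphere is at most
$$
\Big(\frac3{t^2}\Big)^ke^{-(1-t)^2L}\le\Big(\frac{3e^2L^2}{k^2}\Big)^ke^{-L}\le\Big(\frac{5L}k\Big)^{2k}\frac\delta N .
$$
Finally, let $y=N^{1/(2k)}$. Since $y\ge100$ and $y\ge\frac{10}k\log\frac1\delta$,
$$
\frac{5L}k=10\log y+\frac5k\log\frac1\delta\le\frac y2+\frac y2=y .
$$
Hence $(5L/k)^{2k}\le N$, and the probability is at most $\delta$. ∎

### B.4. Proof of Corollary 3.5

The first case is Theorem 3.4 with $N=N(\gamma)$.

For the second, we first find $\gamma_0>0$ such that the statement holds for all $\gamma\le\gamma_0$. If $\Theta$ is infinite, then $N(\gamma)\to\infty$ as $\gamma\to0$, and the first case applies. If $\Theta$ is finite, then $N(\gamma)=|\Theta|$ for small $\gamma$. With $L=\log(|\Theta|/\delta)$, Lemma 3.2 and a union bound give $\mathbb P(\mathcal E_n>\psi(L/n))\le|\Theta|e^{-L}=\delta$.

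Now let $L_0=\log(N_0/\delta)$, and choose $n_0\ge BL_0$ with $\psi(L_0/n_0)\le\gamma_0$. For $n\ge n_0$, Theorem 3.4 gives $\mathcal E_n\le\gamma_0$ with probability at least $1-\delta$. This implies (2) for every $\gamma>\gamma_0$. ∎

## C. Proofs of Section 4

Both examples use the Euclidean ball $\Theta_\rho$ of center $0$ and radius $\rho$, with $\gamma=\rho\sqrt{1-1/k}$. The $2k$ points $\pm\rho e_j/\sqrt k$ form a $\gamma$-cover of $\Theta_\rho$. Indeed, a point of norm $s\le\rho$ has a coordinate of absolute value at least $s/\sqrt k$. Its squared distance to the corresponding center is at most
$$
s^2-2s\rho/k+\rho^2/k\le\max\{\rho^2/k,\ \rho^2(1-1/k)\}=\gamma^2,
$$
by convexity in $s$ and since $k\ge2$. Note that $\rho-\gamma\to\infty$ as $\rho\to\infty$.

### C.1. Proof of Proposition 4.1

By Appendix D, the assumptions hold with $x_u=1/4$, and with constants $A$ and $C$ that do not depend on $\Theta$. For $\Theta=\Theta_\rho$, we have $B\log(N(\gamma)/\delta)\le4\log80<19=n$.

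Since $n<k$, some vector $\theta$ of norm $\rho$ is orthogonal to every $X_i-Y_i$. As $\ell_\theta(x,y)=\ell_0(x,y)+\langle x-y,\theta\rangle$, this vector lies in $\mathcal C_n$. Thus $\mathcal E_n=\rho$. The right-hand side of (2) is at most $\gamma+A/4+C/16$, which is smaller than $\rho$ for large $\rho$. ∎

### C.2. Proof of Proposition 4.2

Let $\beta\in(0,1/2)$, $n>L/\beta$ and $\alpha=L/(\beta n)$. Start from the Gaussian class with $\Sigma=I_k$ and $\theta^\star=0$. Append to each sample an independent uniform variable on $[0,1]$. Multiply $\ell_\theta$ by the indicator that the variable appended to the first sample is at most $\alpha$, and call such pairs *active*.

The preference remains affine in $\theta$, and $F_u$ is multiplied by $\alpha$. By Appendix D, the assumptions hold with $x_u=\alpha\beta$, so that $n=BL$. The constants do not depend on $\Theta$.

By rotation invariance, the inner unit normals of the active half-spaces are i.i.d. and uniform on the sphere. Wendel (1962) proved that $m\ge1$ such vectors lie in a common closed hemisphere with probability $\mathbb P(\mathrm{Bin}(m-1,1/2)<k)$. This is at least $\mathbb P(\mathrm{Bin}(m,1/2)<k)$. On this event, and also when $m=0$, the set $K_n$ contains a ray from $0$.

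The number of active pairs is $\mathrm{Bin}(n,\alpha)$, so $K_n$ contains a ray with probability at least $\mathbb P(\mathrm{Bin}(n,\alpha/2)<k)$. As $n\to\infty$ and $\beta\to1/2$, this lower bound tends to
$$
e^{-L}\sum_{j=0}^{k-1}\frac{L^j}{j!}>Ne^{-L}=\delta .
$$
Fix $n$ and $\beta$ for which it exceeds $\delta$. Then choose $\rho$ such that $\rho-\gamma>\psi(L/n)$.

Let $\Theta$ consist of $\Theta_\rho$ and finitely many isolated points, at distances greater than $2\gamma$ from $\Theta_\rho$ and from each other. Each point raises the covering number by one, so we can arrange that $N(\gamma)=N$. Since $\ell_\theta$ is affine in $\theta$, we have $\mathcal C_n=\Theta\cap K_n$. Whenever $K_n$ contains a ray from $0$, we get $\mathcal E_n\ge\rho$, and (2) fails. ∎

## D. Multivariate Gaussian with Known Covariance

Here $\ell_\theta(x,y)=\langle x-y,\theta-\Sigma^{-1}(x+y)/2\rangle$.

**Proof of Assumption 2.1.** The preference is affine in $\theta$, so it equals its linearization.

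**Proof of Assumption 2.2.** The vectors
$$
D=\Sigma^{-1/2}(X-Y)/\sqrt2,\qquad G=\sqrt2\,\Sigma^{-1/2}\big(\Sigma\theta^\star-(X+Y)/2\big)
$$
are independent standard Gaussians, with $\ell=\langle D,G\rangle$ and $g=\sqrt2\,\Sigma^{1/2}D$. Let $U=D/\|D\|_2$. Then
$$
V_u=-\frac{\langle U,G\rangle}{\sqrt2\,\langle U,\Sigma^{1/2}u\rangle}.
$$
Given $U$, the numerator is standard normal. Since $\|\Sigma^{1/2}u\|_2=1$, rotation invariance yields
$$
F_u(\epsilon)=\frac1{\sqrt\pi}\,\mathbb E\int_0^{\epsilon|U_1|}e^{-s^2}\,\mathrm ds .
$$
This function depends on neither $u$ nor $\Theta$. It is smooth on $[0,\infty)$, has positive derivative, and increases from $0$ to $1/2$. Its inverse is therefore smooth on $[0,1/2)$, and any common value $x_u\in(0,1/2)$ is admissible.

**Proof of Theorem 3.1.** We have $\mathbb E U_1^2=1/d$ and
$$
\sqrt{2/\pi}=\mathbb E|D_1|=\mathbb E\|D\|_2\;\mathbb E|U_1|\le\sqrt d\;\mathbb E|U_1|.
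$$
Using $e^{-s^2}\ge1-s$ for $s\ge0$, we obtain, for $p\le1/8$,
$$
F_u(4\sqrt d\,p)\ge\frac{4\sqrt{2/\pi}-8p}{\sqrt\pi}\;p\ge p .
$$
Thus (3) holds with $(A,B,C)=(4\sqrt d,8,0)$. Apply Theorem 3.4 with $N=2$ if $d=1$, and in the form (4) otherwise. ∎

## E. Laplace with Known Scale

Here $\ell_\theta(x,y)=(|y-\theta|-|x-\theta|)/b$. It has the sign of $(x-y)(\theta-m)$, where $m=(x+y)/2$. We set $g=0$ on the null event $\theta^\star\in\{x,y\}$.

**Proof of Assumption 2.1.** Unless $\theta^\star$ lies strictly between $x$ and $y$, we have $g=0$ and there is nothing to check. Otherwise, the linearization is $2\operatorname{sign}(x-y)(\theta-m)/b$, which has the sign of $\ell_\theta(x,y)$.

**Proof of Assumption 2.2.** The two samples fall on opposite sides of $\theta^\star$ with probability $1/2$. Given this event, $V_u=u(m-\theta^\star)$ is half the difference of two independent exponential variables of mean $b$. It is therefore Laplace with scale $b/2$, and
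$$
F_u(\epsilon)=\tfrac14\big(1-e^{-2\epsilon/b}\big).
$$
We have $F_u'(0)=1/(2b)$, and the inverse of $F_u$ is smooth on $[0,1/4)$.

**Proof of Theorem 3.1.** Since $1-e^{-s}\ge s/2$ on $[0,1]$, we have $F_u(4bp)\ge p$ for $p\le1/8$. Thus (3) holds with $(A,B,C)=(4b,8,0)$. Apply Theorem 3.4 with $N=2$. ∎
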